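# LIPSCHITZIAN SELECTION OF ε-APPROXIMATE SOLUTIONS: RANDOM TILTING IS OPTIMAL UP TO A SHARP FACTOR √log n

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider rules that select one ε-minimizer of each closed convex function on a convex body in an $n$-dimensional normed space, and that are Lipschitzian for the uniform distance. For every body and every norm, averaging the minimizers under a suitable Gaussian linear perturbation comes within a factor $C\sqrt{\log 2n}$ of the best Lipschitz constant. In the worst case this factor is necessary, whatever the density of the perturbation, even for unit balls.

## 1. INTRODUCTION

Attouch and Wets [2] showed that, under a boundedness assumption, the *set* of ε-minimizers of a convex function is a Lipschitzian function of the data. A computation has to return one *point* of this set. We ask how stable that point can be made in an arbitrary finite-dimensional norm, and by which method.

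Let $K$ be a convex body (compact, with nonempty interior) in an $n$-dimensional normed space $X$. Let $\Gamma(K)$ be the set of proper lower semicontinuous convex functions $K\to\mathbf R\cup\{+\infty\}$, with the distance

$$\|F-F'\|_\infty=\inf\{\delta\ge0:\ F\le F'+\delta,\ F'\le F+\delta\}.$$

An *$(\varepsilon,L)$-rule* is a map $s:\Gamma(K)\to K$ such that

$$F(s(F))\le\min F+\varepsilon,\qquad \|s(F)-s(F')\|\le L\|F-F'\|_\infty .$$

Since $F\mapsto s(tF)$ is then an $(\varepsilon/t,tL)$-rule, only the product $\varepsilon L$ matters. We denote its infimum by $\Lambda(K)$. Two constructions will be compared.

(a) The classical one is the *random tilt*

$$s_\mu(F)=\mathbf E\ \operatorname{argmin}\,(F-\langle y,\cdot\rangle),$$

where the law $\mu$ of $y$ has a density on $X^*$. The minimizer is almost surely unique, and equals $\nabla F^*(y)$. We write $\Lambda_{\rm tilt}(K)$ for the infimum of $\varepsilon L$ over these rules.

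(b) We introduce rules in which the linear perturbation is replaced by a random convex penalty. The penalty is linear wherever the solution is spread out, and is capped wherever the solution concentrates.

Let $g$ be a standard Gaussian vector in $\mathbf R^n$, and put

$$\gamma(K)=\inf\Big\{\mathbf E\max_{x\in K}\langle g,Tx\rangle:\ T:X\to\ell_2^n\text{ linear},\ \|x\|\le|Tx|\text{ for all }x\Big\}.$$

Our first result is that, for every $X$ and $K$,

$$\frac{c\,\gamma(K)}{\sqrt{\log 2n}}\le\Lambda(K)\le\Lambda_{\rm tilt}(K)\le\gamma(K).\tag{1.1}$$

Our second result is that no choice of $\mu$ closes this gap. For the probability measures on an $N\times N$ grid, with $N$ a power of 5 and the Wasserstein distance,

$$\Lambda\asymp\sqrt{\log N},\qquad\Lambda_{\rm tilt}\asymp\log N,\tag{1.2}$$

and method (b) achieves the optimal order. The same gap occurs for certain unit balls.

The closest earlier work concerns selectors of convex sets. In Euclidean space the Steiner point, which is the Gaussian tilt of an indicator function, has the best Lipschitz constant, of order $\sqrt n$; see Przesławski and Yost [13]. The proof averages over rotations, and a general norm offers no substitute for them. Linear selectors were studied by Przesławski [12], and Sellke [15] uses a Steiner point with constant $n$ in every norm. Lauga and Vaiter [6] apply the Steiner point to ε-subdifferentials. Random tilts are standard in online optimization [5], and Martínez-Rubio and Guzmán [8] combine them with regularization in $\ell_p$ norms. Our lower bound in (1.1) needs no symmetry of $K$ and no hypothesis on the norm.

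An elementary example shows what tilting does. Suppose that a share $x\in[0,1]$ of a budget is assigned to a project with net unit cost $\alpha$. The optimal share jumps when $\alpha$ crosses 0. With $y$ uniform on $[-4\varepsilon,4\varepsilon]$, the tilt returns $\frac12-\frac{\alpha}{8\varepsilon}$ for $|\alpha|\le4\varepsilon$.

Now arrange many projects in a hierarchy with $m$ levels, and perturb the cost at each node by an amount of size $\sigma$. A given project receives a total of order $\sigma\sqrt m$, but the optimizer finds one that receives order $\sigma m$. This is the source of the gap in (1.2). The caps in (b) remove the reward for finding that project.

Section 2 proves (1.1) and treats selectors of sets and the epigraphical distance. Section 3 gives a stability estimate for random penalties. Section 4 proves (1.2), and Section 5 passes to unit balls. The letters $c,C$ denote positive absolute constants, and $\asymp$ means equality up to such constants.

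## 2. STABILITY OF ε-APPROXIMATE SOLUTIONS IN AN ARBITRARY NORM

**THEOREM 2.1** *The inequalities (1.1) hold for every convex body $K$ in an $n$-dimensional normed space. For each $\varepsilon>0$, some Gaussian tilt is an $(\varepsilon,\gamma(K)/\varepsilon)$-rule.*

**PROOF** i) *Choice of coordinates.* Let $h$ be the support function of $K$, let $U$ be the unit ball of $X^*$, and write $\gamma=\gamma(K)$. Then $\gamma$ is the infimum of $\mathbf Eh(\Sigma^{1/2}g)$ over the positive definite $\Sigma$ with $\langle u,\Sigma^{-1}u\rangle\le1$ on $U$. The infimum is attained, because $K$ and $U$ have interior points. Choose coordinates in which it is attained at $\Sigma=I$, and put

$$S=\mathbf E\,\nabla h(g)\otimes g,\qquad W=S/\gamma .$$

The matrix $S$ is the Hessian at 0 of the convex function $\mathbf Eh(\cdot+g)$. Its trace is $\gamma$, since $h$ is positively homogeneous.

Suppose that $A$ is symmetric and that $\langle u,Au\rangle>0$ for every $u\in U$ with $|u|=1$. Then $I+tA$ is admissible for small $t>0$, and minimality gives $\operatorname{tr}(AS)\ge0$. By separation, there is a finite decomposition

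$$W=\sum_ic_i\,u_i\otimes u_i,\qquad u_i\in U,\quad|u_i|=1,\quad c_i\ge0,\quad\sum_ic_i=1 .$$

ii) *Upper bound.* Take $y=\varepsilon g/\gamma$, and let $x^*$ minimize $F$. Then

$$F(\nabla F^*(y))\le\min F+h(y)-\langle y,x^*\rangle .$$

By Jensen's inequality, $s_\mu(F)$ is ε-optimal. For $u\in U$, Gaussian integration by parts gives

$$\langle u,s_\mu(F)\rangle=\frac\gamma\varepsilon\,\mathbf E\big[F^*(y)\langle u,g\rangle\big].\tag{2.1}$$

Since $|u|\le1$ and $|F^*-F'^*|\le\|F-F'\|_\infty$, the Lipschitz constant is at most $\gamma/\varepsilon$.

iii) *Lower bound.* Lemma 2.2 below provides $\kappa\ge c\gamma/\sqrt{\log2n}$ and a Borel map $x:\mathbf R^n\to K$ such that

$$\mathbf E\langle g',\kappa Wg-x(g)\rangle\le\kappa/20\tag{2.2}$$

for every coupling $(g,g')$ of two standard Gaussian vectors. The coupling need not be jointly Gaussian.

Let $\chi$ be the nearest point map from $\mathbf R$ to $[-3,3]$, and define

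$$b(z)=\sum_ic_i\,\chi(\langle u_i,z\rangle)\,u_i,\qquad \Psi(y,z)=\kappa\langle b(z),y\rangle-\langle z,x(y)\rangle .$$

For a standard normal variable $t$ one has $\|\chi(t)-t\|_{L^2}\le0.03$. Hence, for every coupling,

$$|\mathbf E\langle b(g')-Wg',g\rangle|\le0.03 .$$

It follows that $\mathbf E\langle b(g),g\rangle\ge0.97$ and $\mathbf E\Psi(g,g')\le0.08\kappa$.

Choose a function $\zeta$ of $g$, with finite range $D$, so close to $g$ in $L^2$ that:

- $\mathbf E\langle b(\zeta),g\rangle\ge0.9$;
- $\mathbf E\max_{x\in K}|\langle g-\zeta,x\rangle|\le0.1\kappa$;
- $\mathbf E\Psi(g,\zeta')\le0.1\kappa$ for every coupling of $g$ with a copy $\zeta'$ of $\zeta$.

The last requirement can be met because every such coupling lifts to a coupling $(g,g')$. By Kantorovich duality there is $\pi:D\to\mathbf R$ with

$$\mathbf E\max_{z\in D}\,[\Psi(g,z)-\pi(z)]+\mathbf E\pi(\zeta)\le0.2\kappa .\tag{2.3}$$

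Let $s$ be an $(\varepsilon,L)$-rule. By scaling we may take $\varepsilon=\kappa/8$. For $a\in\mathbf R^D$ put

$$F_a(x)=\max_{z\in D}\,[a_z-\langle z,x\rangle],\qquad x\in K .$$

The map $a\mapsto s(F_a)$ is $L$-Lipschitz from $\ell_\infty(D)$ to $X$. Mollify it at radius $\varepsilon/2$. The resulting smooth map $\tilde s$ has the same Lipschitz bound, and $\tilde s(a)$ is $2\varepsilon$-optimal for $F_a$ by convexity. Set

$$a_z(y)=\kappa\langle b(z),y\rangle-\pi(z),\qquad f(y)=\tilde s(a(y)).$$

Comparing $f(g)$ with the feasible point $x(g)$, we get

$$\kappa\langle b(\zeta),g\rangle-\pi(\zeta)-\langle\zeta,f(g)\rangle\le\max_{z\in D}\,[\Psi(g,z)-\pi(z)]+2\varepsilon .$$

Taking expectations and using (2.3) yields $\mathbf E\langle g,f(g)\rangle\ge\kappa/4$. On the other hand,

$$\operatorname{div}f=\kappa\sum_ic_i\Big\langle u_i,\ \sum_{z\in D}\chi(\langle u_i,z\rangle)\frac{\partial\tilde s}{\partial a_z}\Big\rangle\le3\kappa L,$$

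because each inner sum is a derivative of $\tilde s$ in a direction of $\ell_\infty$ norm at most 3. Since $\mathbf E\langle g,f(g)\rangle=\mathbf E\operatorname{div}f(g)$, we obtain $L\ge1/12$. Thus $\varepsilon L\ge\kappa/96$. □

The use of derivatives to bound nonlinear maps from below goes back to Lindenstrauss [7]. The next lemma uses a Brownian motion with controlled covariance, in the spirit of Eldan's stochastic localization [4].

**LEMMA 2.2** *There exist $\kappa\ge c\gamma/\sqrt{\log2n}$ and a Borel map $x:\mathbf R^n\to K$ that satisfy (2.2) for every coupling.*

**PROOF** Let $0<\rho\le1/4$. For symmetric matrices $0\le Q\le I$ put

$$v(y,Q)=\mathbf E\,\nabla h\big(\rho y+(I-\rho^2Q)^{1/2}g\big),\qquad Z(y,Q)=D_yv(y,Q)-\rho S .$$

The function $v$ takes its values in $K$, is smooth with bounded derivatives, and satisfies $\partial_Qv=-\frac12D_y^2v$. Write $\|\cdot\|_1$ for the trace norm. Lemma 2.3 below gives

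$$e:=\mathbf E\|Z(g,I)\|_1\le C\rho^2\gamma\sqrt{\log2n}.\tag{2.4}$$

i) *The process.* Let $w_1\ge\dots\ge w_n$ be the eigenvalues of $W$. For $0\le j\le J=\lfloor\log_2n\rfloor$, let $\Pi_j$ be the projection onto the eigenvectors with indices in $[2^j,2^{j+1})$. Monotonicity gives $\sum_j2^jw_{2^j}\le2$.

Let $\beta$ be a Brownian motion in $\mathbf R^n$, with filtration $(\mathcal F_t)$. Start from $Y_0=0$, $Q_0=0$, and on $[j,j+1)$ solve

$$dY_t=P_t\,d\beta_t,\qquad dQ_t=P_t^2\,dt,\qquad P_t=\Pi_j\big(I+\theta_j^{-2}\Pi_jZ_t^2\Pi_j\big)^{-1/2}.$$

Here $Z_t=Z(Y_t,Q_t)$, and the numbers $\theta_j>0$ are chosen in ii). The coefficients are bounded and Lipschitz. Since $0\le P_t\le\Pi_j$, we have $Q_t\le I$ up to the final time $T=J+1$.

By Itô's formula, $v(Y_t,Q_t)$ and $Z_t$ are martingales, and

$$v(Y_T,Q_T)=v(0,0)+\rho SY_T+\sum_jr_j,\qquad r_j=\int_j^{j+1}Z_tP_t\,d\beta_t .\tag{2.5}$$

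With $g_1$ an independent standard Gaussian vector, $\tilde g=Y_T+(I-Q_T)^{1/2}g_1$ is standard Gaussian. This follows from the martingale $\exp(i\langle\xi,Y_t\rangle+\frac12\langle\xi,Q_t\xi\rangle)$. Moreover $Z_T=\mathbf E[Z(\tilde g,I)\mid\mathcal F_T]$. Hence $\mathbf E\|Z_t\|_1\le e$ for all $t$.

ii) *The thresholds.* Let $N_j(Z)$ be the sum of the $2^j$ largest singular values of $Z$, with $N_j=0$ for $j<0$. Put $k=14$ and

$$d_j=\int_j^{j+1}\mathbf E\,[N_j(Z_t)-N_{j-k}(Z_t)]\,dt .$$

Fix $\tau>0$. Once $\theta_0,\dots,\theta_{j-1}$ are chosen, $d_j$ is a bounded, nonnegative, continuous function of $\theta_j>0$. By the intermediate value theorem, we can choose the thresholds successively so that

$$2^{j-k}\theta_j=d_j+\tau .$$

Let $e_j=\int_j^{j+1}\mathbf EN_j(Z_t)\,dt$, with $e_j=0$ for $j<0$. Since $N_{j-k}$ is convex and $Z_t$ is a martingale, $d_j\le e_j-e_{j-k}$. Also $e_j\le e$. Telescoping gives

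$$\sum_jd_j\le ke .\tag{2.6}$$

For $t\in[j,j+1)$, the matrix $Z_t\Pi_j$ has at most $2^j$ nonzero singular values $s_i$, each bounded by the corresponding singular value of $Z_t$. The definition of $P_t$ therefore gives

$$\|Z_tP_t\|_{HS}^2\le2^j\theta_j^2,$$

$$\|\Pi_j-P_t\|_{HS}^2\le\sum_i\min\Big(1,\frac{s_i}{\theta_j}\Big)\le2^{j-k}+\frac{N_j(Z_t)-N_{j-k}(Z_t)}{\theta_j}.$$

Let $B=\sum_j\Pi_j(\beta_{j+1}-\beta_j)$, a standard Gaussian vector. By the Itô isometry,

$$\mathbf E|r_j|^2\le2^j\theta_j^2,\qquad\mathbf E|W^{1/2}(B-Y_T)|^2\le\sum_jw_{2^j}2^{j-k+1}\le2^{2-k}.\tag{2.7}$$

iii) *The map $x$.* Let $B'$ be a standard Gaussian vector independent of $\beta$. Put

$$g=\frac{B+B'}{\sqrt2},\qquad x(g)=\mathbf E[v(Y_T,Q_T)\mid g]\in K,\qquad\kappa=\frac{\rho\gamma}{\sqrt2}.$$

Then $\kappa Wg=\mathbf E[\rho SB\mid g]$. Given a coupling $(g,g')$, realize $g'$ so that, conditionally on $g$, it is independent of $(\beta,B')$. By (2.5),

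$$\mathbf E\langle g',\kappa Wg-x(g)\rangle=\rho\gamma\,\mathbf E\langle g',W(B-Y_T)\rangle-\sum_j\mathbf E\langle g',r_j\rangle .\tag{2.8}$$

Since $\operatorname{tr}W=1$, (2.7) bounds the first term by $2^{1-k/2}\rho\gamma=\rho\gamma/64$.

Conditioning on $\mathcal F_{j+1}$ reveals fewer than $2^{j+1}$ coordinates of $B$. Each contributes $\frac12\log2$ to the expected relative entropy of the conditional law of $g$ with respect to the standard Gaussian law. This expected entropy is thus at most $2^j$. By the data processing inequality, the same bound holds for $g'$.

The squared length of the mean of a law is at most twice its entropy relative to the standard Gaussian law. Hence

$$\mathbf E\big|\mathbf E[g'\mid\mathcal F_{j+1}]\big|^2\le2^{j+1}.$$

As $r_j$ is $\mathcal F_{j+1}$-measurable, (2.7) gives

$$|\mathbf E\langle g',r_j\rangle|\le\sqrt2\,2^j\theta_j=\sqrt2\,2^k(d_j+\tau).$$

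Take $\tau=\rho^2\gamma/T$. By (2.4) and (2.6), the right side of (2.8) is at most $\rho\gamma\,(1/64+C\rho\sqrt{\log2n})$. This is at most $\kappa/20$ when $\rho=c/\sqrt{\log2n}$ with $c$ small enough. □

**LEMMA 2.3** *Inequality (2.4) holds for $0<\rho\le1/4$.*

**PROOF** We use two known inequalities, in which $g$ and $g'$ are independent. For a smooth map $f$ into a normed space,

$$\mathbf E\|f(g)-\mathbf Ef(g)\|\le\tfrac\pi2\,\mathbf E\|Df(g)g'\|$$

(Maurey and Pisier, see [11]). For symmetric $n\times n$ matrices $A_i$,

$$\mathbf E\Big\|\sum_ig_iA_i\Big\|\le\sqrt{2\log2n}\,\Big\|\sum_iA_i^2\Big\|^{1/2}$$

in the operator norm (see [16]).

Let $T_tf(y)=\mathbf Ef(ty+\sqrt{1-t^2}\,g)$ and $H=D(T_{1/2}\nabla h)$. The matrix $H(y)$ is positive semidefinite, and $\mathbf EH(g)=S/2$. Since $\nabla h$ takes its values in $K$,

$$\operatorname{tr}H(y)=\tfrac1{\sqrt3}\,\mathbf E\big\langle g,\nabla h(\tfrac12y+\tfrac{\sqrt3}2g)\big\rangle\le\gamma .$$

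With $t=2\rho$ we have $Z(\cdot,I)=t(T_tH-\mathbf EH)$. Let $A(y)$ be the matrix sign of $Z(y,I)$. The operator $T_t$ is self-adjoint for the Gaussian measure, so

$$e=t\,\mathbf E\operatorname{tr}\big[(T_tA-\mathbf EA)H\big]\le t\gamma\,\mathbf E\|T_tA-\mathbf EA\| .$$

Now

$$\partial_iT_tA(y)=\frac t{\sqrt{1-t^2}}\,\mathbf E\big[g_iA(ty+\sqrt{1-t^2}\,g)\big].$$

For a unit vector $\xi$, Bessel's inequality gives $\sum_i|\partial_iT_tA(y)\xi|^2\le t^2/(1-t^2)$. Thus $\|\sum_i(\partial_iT_tA)^2\|\le2t^2$ everywhere. The two quoted inequalities yield $\mathbf E\|T_tA-\mathbf EA\|\le Ct\sqrt{\log2n}$. □

**COROLLARY 2.4** *Let $K$ be the unit ball of an $n$-dimensional normed space $X$. Each of the following lies between $c\gamma(K)/\sqrt{\log2n}$ and $C\gamma(K)$:*

a) *the best Lipschitz constant, for the Hausdorff distance, of a map that selects a point from each nonempty compact convex subset of $X$;*

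b) *for $0<\varepsilon\le1$, the product of $\varepsilon$ and the best Lipschitz constant of a selection of ε-minimizers on $\Gamma(K)$, for the Hausdorff distance $d$ between epigraphs in $X\times\mathbf R$ with the maximum norm.*

**PROOF** In the coordinates above, $h$ is the dual norm, and $\|h(g)\|_{L^2}\le C\gamma$ by the equivalence of Gaussian moments.

a) For a set $A$ with support function $h_A$, the point $\mathbf E\nabla h_A(g)=\mathbf E[h_A(g)g]$ belongs to $A$. The Cauchy–Schwarz inequality gives the upper bound.

For the lower bound we argue as in [2, Lemma 3.3]. If $\|F-F'\|_\infty=\delta$, an ε-minimizer of $F$ is $(\varepsilon+2\delta)$-optimal for $F'$. Moving it a fraction $2\delta/(\varepsilon+2\delta)$ of the way to a minimizer of $F'$ makes it ε-optimal. So the set of ε-minimizers is $4/\varepsilon$-Lipschitz, and a selector with constant $L$ gives $\Lambda(K)\le4L$.

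b) The lower bound holds because $d(F,F')\le\|F-F'\|_\infty$. The upper bound follows from (2.1) and $|F^*(y)-F'^*(y)|\le(1+h(y))\,d(F,F')$. □

## 3. RANDOM CONVEX PENALTIES

We now superpose several layers of noise, of which only the last has to act linearly on all of $K$. We show that stability is governed, coordinate by coordinate, by the layers that act linearly *near the solution*. The conditioning argument is related to the local sets of Schramm and Sheffield [14] and to the decision tree inequality of O'Donnell and Servedio [10].

Let $K$ be a finite-dimensional compact convex set. Let $(\psi_i)_{i\in I}$ be finitely many linear functionals, and let $\sigma_1,\dots,\sigma_m>0$. Let $\omega_{il}$, for $i\in I$ and $1\le l\le m$, be independent, with density proportional to $(1-t^2)^4$ on $[-1,1]$. For $\lambda\in\{1,\dots,m\}^I$ put

$$V^\lambda(\omega)=\Big((\omega_{il})_{l<\lambda_i},\ \sum_{l\ge\lambda_i}\sigma_l\omega_{il}\Big)_{i\in I}.$$

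**PROPOSITION 3.1** *Let $R(\omega,x)$ be continuous, and strictly convex in $x\in K$. Assume that:*

a) *$R(\omega,x)+\sigma_m\sum_i\omega_{im}\psi_i(x)$ does not depend on $(\omega_{im})_{i\in I}$;*

b) *there is a Borel map $x\mapsto\lambda(x)$ such that $V^{\lambda(x)}(\omega)=V^{\lambda(x)}(\omega')$ implies $R(\omega,\cdot)=R(\omega',\cdot)$ on a neighborhood of $x$ in $K$.*

*Put $x_F(\omega)=\operatorname{argmin}(F+R(\omega,\cdot))$ and $s(F)=\mathbf Ex_F$. Then*

$$F(s(F))\le\min F+\sup_x\mathbf ER(\omega,x)-\inf R .\tag{3.1}$$

*Moreover, for $u=\sum_iu_i\psi_i$,*

$$|u(s(F))-u(s(F'))|\le C\,\|F-F'\|_\infty\Big(\sum_l\frac{b\,b_l}{\sigma_l^2}\Big)^{1/2},\tag{3.2}$$

*where $b^2=\sum_iu_i^2$ and $b_l^2=\sup_x\sum_{i:\lambda_i(x)=l}u_i^2$.*

**PROOF** For (3.1), compare $x_F$ with a minimizer of $F$ and apply Jensen's inequality.

Let $\vartheta(t)=8t/(1-t^2)$, the negative logarithmic derivative of the density. It is centered and has a finite fourth moment. Put $\vartheta_i=\vartheta(\omega_{im})/\sigma_m$ and $\Theta=\sum_iu_i\vartheta_i$.

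By a), the optimal value $\Phi_F(\omega)=\min(F+R(\omega,\cdot))$ has derivative $-\sigma_m\psi_i(x_F)$ with respect to $\omega_{im}$. Integration by parts gives $u(s(F))=-\mathbf E[\Phi_F\Theta]$.

We may assume that $\|F-F'\|_\infty<\infty$. Put $F_t=(1-t)F+tF'$. The function $t\mapsto\Phi_{F_t}$ is concave and Lipschitz, with supergradient $(F'-F)(x_{F_t})$. Hence

$$|u(s(F))-u(s(F'))|\le\|F-F'\|_\infty\int_0^1\mathbf E\big|\mathbf E[\Theta\mid x_{F_t}]\big|\,dt .\tag{3.3}$$

Fix $t$, and write $x=x_{F_t}$ and $\lambda^*(\omega)=\lambda(x(\omega))$. Suppose that $\lambda^*(\omega)=\lambda$ and $V^\lambda(\omega')=V^\lambda(\omega)$. By b), $x(\omega)$ is a local minimizer for $\omega'$. By strict convexity, $x(\omega')=x(\omega)$.

Thus the event $\{\lambda^*=\lambda\}$, and the value of $x$ on it, are determined by $V^\lambda$. Let $\mathcal G$ be the σ-field generated by $(\lambda^*,V^{\lambda^*})$. Then $x$ is $\mathcal G$-measurable. On $\{\lambda^*=\lambda\}$, conditioning on $\mathcal G$ is the same as conditioning on $V^\lambda$.

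In particular, the $\vartheta_i$ are conditionally independent given $\mathcal G$. Their conditional means $\bar\vartheta_i$ are therefore orthogonal:

$$\mathbf E\,\bar\vartheta_i\bar\vartheta_{i'}=\mathbf E\,\vartheta_i\vartheta_{i'}=0\qquad(i\ne i').$$

Let $\Sigma_{il}=\sum_{l'\ge l}\sigma_{l'}\omega_{il'}$. On $\{\lambda_i^*=l\}$, the variable $\bar\vartheta_i$ coincides with

$$\mathbf E[\vartheta_i\mid\Sigma_{il}]=\sigma_l^{-1}\mathbf E[\vartheta(\omega_{il})\mid\Sigma_{il}].$$

The two sides are equal because each gives $\mathbf Ef'(\Sigma_{il})$ when integrated against a smooth function $f(\Sigma_{il})$. The right side has $L^4$ norm at most $C/\sigma_l$. Two applications of the Cauchy–Schwarz inequality give

$$\mathbf E\big(\mathbf E[\Theta\mid\mathcal G]\big)^2\le C\sum_l\sigma_l^{-2}\sum_iu_i^2\,\mathbf P(\lambda_i^*=l)^{1/2}\le C\sum_l\sigma_l^{-2}\,b\,b_l .$$

Together with (3.3), this proves (3.2). □

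## 4. OPTIMIZATION OVER PROBABILITY MEASURES IN THE PLANE

Let $N=5^q$ with $q\ge1$. Divide $[0,1]^2$ into $N^2$ equal squares, and let $\Omega$ be the set of their centers. Let $E$ be the space of signed measures on $\Omega$ of total mass zero, with the Wasserstein norm

$$\|\nu\|_W=\sup\{\langle u,\nu\rangle:\ \operatorname{Lip}u\le1\}.$$

Its dual consists of the functions on $\Omega$ modulo constants. Up to a translation, the set $\Delta$ of probability measures on $\Omega$ is a convex body in $E$.

**THEOREM 4.1** *For $N=5^q$, one has $\Lambda(\Delta)\asymp\sqrt{\log N}$ and $\Lambda_{\rm tilt}(\Delta)\asymp\log N$.*

**PROOF** Theorem 2.1 and Propositions 4.2 and 4.4 below give

$$c\log N\le\Lambda_{\rm tilt}(\Delta)\le C\sqrt{\log N}\,\Lambda(\Delta)\le C'\log N.\qquad\square$$

**PROPOSITION 4.2** $\Lambda(\Delta)\le C\sqrt{\log N}$.

**PROOF** i) *The functionals.* There are compactly supported $C^2$ functions $\phi,\psi^1,\psi^2,\psi^3$ on $\mathbf R^2$, with $\int\psi^a=0$, that have the following properties [3], [9]. The functions $\phi(\cdot-k)$ and $2^j\psi^a(2^j\cdot-k)$, for $j\ge0$ and $k\in\mathbf Z^2$, form an orthonormal basis of $L^2$. Moreover, for $v\in H^1(\mathbf R^2)$,

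$$\sum_{a,j,k}\Big(4^j\int v(x)\,\psi^a(2^jx-k)\,dx\Big)^2\le C\|\nabla v\|_{L^2}^2 .\tag{4.1}$$

Let $m=\lceil\log_2N\rceil$. Let $(\psi_i)_{i\in I_0}$ list the functions $\psi^a(2^j\cdot-k)$ of generation $j<m$ whose supports meet $[0,1]^2$. Let $(\psi_i)_{i\in I_1}$ list the translates $\phi(\cdot-k)$ whose supports meet $[0,1]^2$, together with the indicators of the points of $\Omega$. Put $I=I_0\cup I_1$.

For each $\alpha\in\{0,\frac13,\frac23\}^2$, the squares $2^{-j}([0,1)^2+k+(-1)^j\alpha)$, $j\in\mathbf Z$, form a nested dyadic system. Any set of diameter less than $2^{-j}/3$ lies in a square of side $2^{-j}$ from one of these nine systems.

Fix a large absolute integer $j_0$, and say that squares of side $2^{j_0-j}$ have generation $j$. Assign to each $i\in I_0$ one system, and a square $Q_i$ of that system which contains the support of $\psi_i$ and has the same generation. Each square is assigned at most $C$ indices. Only generations $0,\dots,m-1$ will be used, and inclusions between squares always refer to a single system.

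Let $u$ be 1-Lipschitz on $\Omega$. After subtracting a constant, extend it to a $C$-Lipschitz function supported in $[-1,2]^2$. Its coefficients of generation $j$ are $O(2^{-j})$. The generations $j\ge m$ therefore contribute $O(1/N)$ uniformly, and we represent this remainder by the point indicators. We obtain $u=\text{const}+\sum_iu_i\psi_i$ on $\Omega$, with

$$\sum_{i\in I}u_i^2\le C,\qquad\sum_{i\in I_0:\,Q_i\subset Q}u_i^2\le C|Q|\quad\text{for every square }Q.\tag{4.2}$$

The first bound follows from (4.1). For the second, apply (4.1) to $u-u(x_Q)$, where $x_Q\in Q$, multiplied by a cutoff function equal to 1 on $Q$ and supported in its double.

ii) *The penalty.* Fix $1\le l\le m$, $\eta\in[-1,1]^I$ and $p\in\Delta$. Starting from generation $m-1$, where the sum over children is empty, define

$$G_Q(p)=\sum_{i:\,Q_i=Q}\eta_i\langle\psi_i,p\rangle+\sum_{Q'\text{ child of }Q}H_{Q'}(p),$$

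$$H_Q(p)=\min\{G_Q(p),\ A\sqrt m\,8^l|Q|\}.$$

Let $\mathcal Q_0$ consist of the squares of generation 0, in all nine systems, that meet $[0,1]^2$. Put

$$H^l(\eta,p)=\sum_{Q\in\mathcal Q_0}H_Q(p)+\sum_{i\in I_1}\eta_i\langle\psi_i,p\rangle .$$

This function is concave in $p$. By Lemma 4.3 below, the absolute constant $A$ can be chosen so that

$$H_Q(p)=G_Q(p)\quad\text{whenever }p(Q)<8^l|Q|,\tag{4.3}$$

$$H^l(\eta,p)\le Cl\sqrt m,\qquad\mathbf EH^l(\omega_{\cdot l},p)\ge-C\sqrt m .\tag{4.4}$$

Take $\sigma_l=l^{-3}$ and

$$R(\omega,p)=\sum_{t\in\Omega}p(t)^2-\sum_{l=1}^m\sigma_lH^l(\omega_{\cdot l},p).\tag{4.5}$$

iii) *Application of Proposition 3.1.* Call $Q$ *$l$-heavy* if $p(Q)\ge8^l|Q|$. No square is $m$-heavy. By (4.3), $H^m$ is linear, and hypothesis a) holds.

For $i\in I_0$, let $\lambda_i(p)$ be the least $l$ such that $Q_i$ is contained in no $l$-heavy square. For $i\in I_1$, put $\lambda_i(p)=1$.

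A square that is not $l$-heavy at $p$ remains so near $p$. By (4.3), near $p$ the function $H^l(\eta,\cdot)$ is therefore $\sum_{\lambda_i(p)\le l}\eta_i\psi_i$ plus a function that involves only the $\eta_i$ with $\lambda_i(p)>l$. This gives hypothesis b).

For $l\ge2$, the maximal $(l-1)$-heavy squares of each system have total area at most $8^{1-l}$. So (4.2) gives $b^2\le C$ and $b_l^2\le C8^{-l}$. By (3.2), the Lipschitz constant of the rule is at most

$$C\Big(\sum_ll^6\,8^{-l/2}\Big)^{1/2}\le C .$$

By (3.1) and (4.4), its error is at most $C\sqrt m$. □

**LEMMA 4.3** *For a suitable absolute constant $A$, (4.3) and (4.4) hold.*

**PROOF** The terms with $i\in I_1$ contribute $O(1)$, so it suffices to treat one system. We use the Calderón–Zygmund decomposition.

Suppose that $p(Q)\le\tau|Q|$. Let $\mathcal S(Q,\tau)$ be the family of maximal squares $Q'\subset Q$ with $p(Q')>2\tau|Q'|$. Their total area is at most $|Q|/2$, and each satisfies $p(Q')\le8\tau|Q'|$. We claim that

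$$G_Q(p)\le C_1\sqrt m\,\tau|Q|+\sum_{Q'\in\mathcal S(Q,\tau)}H_{Q'}(p),\tag{4.6}$$

with $C_1$ independent of $A$.

Since $H\le G$ at every square, it is enough to bound $\sum'|\langle\psi_i,p\rangle|$. This sum runs over the $i$ for which $Q_i\subset Q$ and $Q_i$ lies in no member of $\mathcal S(Q,\tau)$.

Complete $\mathcal S(Q,\tau)$ to a partition $\mathcal P$ of $Q$ by adding squares of generation $m-1$. Let $f$ equal $p(P)/|P|$ on each $P\in\mathcal P$, and 0 outside $Q$. Then $0\le f\le8\tau$. Each $Q_i$ in the sum is a union of cells of $\mathcal P$, so

$$\Big|\langle\psi_i,p\rangle-\int\psi_if\Big|\le C\sum_{P\in\mathcal P,\ P\subset Q_i}p(P)\,\frac{\operatorname{side}P}{\operatorname{side}Q_i}.$$

Summing the geometric series over the ancestors of each $P$ bounds the total of these errors by $Cp(Q)$. By Bessel's inequality,

$${\sum}'\Big|\int\psi_if\Big|\le C\Big({\sum}'|Q_i|\Big)^{1/2}\|f\|_{L^2}\le C\sqrt m\,\tau|Q| .$$

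This proves (4.6). Take $A=2C_1$. With $\tau=8^l$, (4.6) gives $G_Q(p)\le A\sqrt m\,8^l|Q|$, which is (4.3).

Next put $\mathcal Q_{r+1}=\bigcup_{Q\in\mathcal Q_r}\mathcal S(Q,8^r)$. The squares of $\mathcal Q_r$ satisfy $p(Q)\le8^r|Q|$ and have total area at most $C8^{-r}$. Apply (4.6) for $r=0,\dots,l-1$, and use the caps on $\mathcal Q_l$. Each of these $l+1$ steps contributes at most $C\sqrt m$. This is the first part of (4.4).

For the second part, concavity allows us to take $p=\delta_t$. Then $H_Q=0$ when $t\notin Q$, and $H_Q\ge\min(G_Q,0)$ along the chain of squares containing $t$. The value at the top of the chain is thus at least the smallest partial sum, the empty sum included, of $m$ independent centered variables bounded by $C$. By Doob's inequality, its expectation is at least $-C\sqrt m$. □

We now show that tilts cannot match this rule, even with the help of a smooth regularizing term of size ε.

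**PROPOSITION 4.4** *Let $\mu$ have a density on $E^*$. Let $R:\Delta\to[0,\varepsilon]$ be continuous, convex, and $C^\infty$ on the relative interior; for instance, $R=0$. If*

$$s(F)=\int\operatorname{argmin}\,(F+R-\langle y,\cdot\rangle)\,d\mu(y)$$

*is an $(\varepsilon,L)$-rule, then $\varepsilon L\ge c\log N$.*

**PROOF** i) *Smoothness of $\mu$.* Let $F_0(p)=\sum_tp(t)\log p(t)$. The map $P=\nabla(F_0+R)^*$ is a smooth diffeomorphism of $E^*$ onto the relative interior of $\Delta$.

Given $\zeta\in C_c^\infty(E^*)$, the function $F_r=F_0-r\,\zeta\circ P^{-1}$ is convex for small $|r|$. The conjugate $(F_r+R)^*(y)$ is smooth in $(r,y)$ and is independent of $r$ outside the support of $\zeta$. Its derivative at $r=0$ is $\zeta(y)$. Differentiating $\langle u,s(F_r)\rangle$ gives

$$\Big|\int\partial_u\zeta\,d\mu\Big|\le L\,\|\zeta\|_\infty\operatorname{Lip}u .$$

Thus $\partial_u\mu$ is a measure whose total variation satisfies $\|\partial_u\mu\|\le L\operatorname{Lip}u$.

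ii) *Averaging over scales.* From now on, $Q$ ranges over the 5-adic subsquares of $[0,1]^2$ of levels $0,\dots,q-1$. Write $\ell_Q$ for the side of $Q$, so that $\sum_Q\ell_Q^2=q$. Fix $\varphi\in C_c^\infty((\frac15,\frac45)^2)$ equal to 1 on $[\frac25,\frac35]^2$, and let $\varphi_Q$ be its rescaling to $Q$.

Lemma 4.5 below provides random numbers $\xi_Q$ such that

$$\operatorname{Lip}\sum_Q\xi_Q\ell_Q\varphi_Q\le C\sqrt q,\qquad\mathbf E\Big|\sum_Q\xi_Qa_Q\Big|\ge c\Big(\sum_Qa_Q^2\Big)^{1/2}\tag{4.7}$$

for all real $a_Q$. Let $f_Q$ be the densities of the measures $\partial_{\varphi_Q}\mu$ with respect to a common dominating measure. By i) and (4.7),

$$\int\Big(\sum_Q\ell_Q^2f_Q^2\Big)^{1/2}\le CL\sqrt q .$$

The Cauchy–Schwarz inequality then gives

$$\sum_Q\ell_Q^2\,\|\partial_{\varphi_Q}\mu\|\le CLq .\tag{4.8}$$

iii) *The maximum of $y$.* Let $M_Q(y)$ be the maximum of $y$ on $Q\cap\Omega$. Let $Q^+$ be the central child of $Q$, let $Q^-$ be a corner child, and put $D_Q=M_{Q^+}-M_{Q^-}$. Then $D_Q(y+r\varphi_Q)=D_Q(y)+r$. Testing $\partial_{\varphi_Q}\mu$ against the truncation of $D_Q$ at $\pm\delta$ gives

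$$\mu(|D_Q|<\delta)\le\delta\,\|\partial_{\varphi_Q}\mu\| .$$

By (4.8), we can choose $\delta=c/L$ so that $\sum_Q\ell_Q^2\,\mu(|D_Q|\ge\delta)\ge q/2$.

Let $t$ be uniform on $\Omega$ and independent of $y$. Let $Q_0\supset\dots\supset Q_q$ be the 5-adic squares containing $t$. Then

$$\max y-y(t)=\sum_{j<q}(M_{Q_j}-M_{Q_{j+1}}).$$

All the terms are nonnegative. The $j$-th is at least $\delta$ if $|D_{Q_j}|\ge\delta$ and $Q_{j+1}$ is whichever of $Q_j^\pm$ has the smaller maximum. The expected number of such terms is at least $q/50$, and there are never more than $q$. Hence, for some fixed $t$,

$$\mu\big(\max y-y(t)\ge2\theta\big)\ge\frac1{100},\qquad\text{where }\theta=\frac{q\delta}{200}.$$

Suppose that $\theta>2\varepsilon$, and take $F(p)=\theta(1-p(t))$. On the event above, moving the mass at $t$ to a maximizer of $y$ lowers $F-\langle y,\cdot\rangle$ by at least $\theta p(t)$. It raises $R$ by at most ε. The perturbed minimizer therefore has $p(t)\le\varepsilon/\theta\le1/2$, and so $\varepsilon\ge F(s(F))\ge\theta/200$.

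In all cases $\theta\le200\varepsilon$, that is, $\varepsilon L\ge cq$. □

The stopping construction in the next lemma follows Ajtai, Komlós and Tusnády [1].

**LEMMA 4.5** *There exist random numbers $\xi_Q\in\{-1,0,1\}$ that satisfy (4.7).*

**PROOF** Take independent uniform signs $e_Q$, and let $v_j$ be the sum of $e_Q\ell_Q\varphi_Q$ over the levels less than $j$. Call a square of level $j$ *alive* if, for every $l\le j$, one has $|\nabla v_l|\le B\sqrt q$ on its ancestor of level $l$. Put $\xi_Q=e_Q$ if $Q$ is alive, and $\xi_Q=0$ otherwise.

The alive squares containing a given point form an initial part of its chain. So the gradient of $\sum\xi_Q\ell_Q\varphi_Q$ is bounded by $B\sqrt q+C$.

On a square of level $l$, the oscillation of $\nabla v_l$ is at most $C\sum_{j<l}5^{j-l}\le C$. At a fixed point, the vectors $\nabla v_l$ are partial sums of independent, centered, bounded vectors. By Kolmogorov's inequality, a large absolute constant $B$ makes each square alive with probability at least $1/2$.

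Order the squares by level. Then $Y=\sum\xi_Qa_Q$ is a sum of martingale differences bounded by $|a_Q|$. Thus $\mathbf EY^2\ge\frac12\sum a_Q^2$, while $\mathbf EY^4\le C(\sum a_Q^2)^2$ by Azuma's inequality. Hölder's inequality gives the second part of (4.7). □

## 5. THE WORST CASE OVER ALL NORMS

**THEOREM 5.1** *The supremum of $\Lambda_{\rm tilt}(K)/\Lambda(K)$ over all convex bodies in normed spaces of dimension at most $n$ lies between $c\sqrt{\log2n}$ and $C\sqrt{\log2n}$. This remains true if $K$ is required to be the unit ball.*

**PROOF** The upper bound is Theorem 2.1. For the lower bound, keep the notation of Section 4 and put $M=N^4$. Give $X=E^M$ the norm whose unit ball is

$$K=(\Delta-\Delta)^M+K_0,\qquad K_0=\Big\{z:\ \sum_{r=1}^M\|z_r\|_W^2\le1\Big\}.$$

Then $\dim X<N^6$. We show that $\Lambda(K)\le CM\sqrt{\log N}$ and $\Lambda_{\rm tilt}(K)\ge cM\log N$. This suffices, since $N$ is an arbitrary power of 5 and the ratio is always at least 1.

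i) Lift each $F\in\Gamma(K)$ to $\Delta^M\times\Delta^M\times K_0$ through the map $(p,p',z)\mapsto p-p'+z$. On each of the $2M$ simplices, use an independent copy of the penalty (4.5). On $K_0$, use the functionals $\psi_{r,t}(z)=Nz_r(t)$, with all layers linear and $\lambda_{r,t}=1$. Add there a continuous strictly convex function with values in $[0,1]$.

Every function from $\Omega$ to $[-1,1]$ is $2N$-Lipschitz. Hence, on $K_0$,

$$\sum_{r,t}|\psi_{r,t}(z)|\le2N^2\sqrt M=2M .$$

By (3.1), the total error is at most $CM\sqrt m$.

A functional $u=(u^r)$ in the unit ball of $X^*$ satisfies $\sum_r(\operatorname{Lip}u^r)^2\le1$, because $K\supset K_0$. Normalize each $u^r$ to vanish at one point. On the simplices, expand $u^r$ as in (4.2). On $K_0$, the coefficients are $u^r(t)/N$, and their squares sum to at most 2. Thus $b^2\le C$ and $b_l^2\le C8^{-l}$ again. By (3.2), the image of the rule in $K$ is $C$-Lipschitz.

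ii) Let $s_\mu$ be an $(\varepsilon,L)$-rule on $K$, and let $\mu_r$ be the marginals of $\mu$. Fix $p_0\in\Delta$. Apply $s_\mu$ to the functions equal to $\sum_rF_r(x_r+p_0)$ on $(\Delta-p_0)^M$ and to $+\infty$ elsewhere.

The $r$-th component of the output is $s_{\mu_r}(F_r)-p_0$, and the errors of the components add. So some $s_{\mu_r}$ has error at most $\varepsilon/M$ for every $F_r$. This rule is $3L$-Lipschitz, since $\|x_r\|_W\le3$ on $K$. Proposition 4.4 gives $3L\varepsilon/M\ge c\log N$. □

**REMARK 5.2** Two questions are not settled here. We have no formula that gives $\Lambda(K)$ up to an absolute constant for every $K$; Theorem 5.1 shows that neither $\gamma(K)$ nor $\Lambda_{\rm tilt}(K)$ does so. Also, our separation concerns ε-solutions under uniform perturbations. We do not know whether general selectors of convex sets can beat all linear selectors by an unbounded factor. By Corollary 2.4 and its proof, such a factor is at most $C\sqrt{\log2n}$.
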